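\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fm}{\mathcal{F}_{\mathrm{MARS}}}
\newcommand{\Fs}{\mathcal{F}_{\mathrm{FS}}}
\newcommand{\saw}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\title{The sharp trade-off between depth, sparsity and accuracy\\ for ReLU networks that emulate linear spline-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eckle and Schmidt-Hieber showed that a MARS function with $M$ terms can be approximated up to sup-norm error $\eps$ by a ReLU network with $O(M\log(M/\eps))$ parameters of absolute value at most one. We determine the exact order of this cost, jointly in the depth and the accuracy. In every fixed dimension $d\ge2$, networks with $L$ hidden layers and $s$ non-zero parameters reproduce
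\[
\min\{1,s/M\}\,L\log(2s/L)
\]
binary digits of a worst-case MARS function. The upper and the lower bound agree up to constant factors for all depths above a constant and all $\eps\le(4M)^{-1-\delta}$, however small. At the depth $O(B)$ of the original result, where $B=\log(M/\eps)$, the optimal number of parameters is of order $B+M/\log(2+M/B)$ instead of $MB$. Analogous bounds hold for the Faber-Schauder class. As an application, we reduce the remainder in the risk comparison between networks and MARS from $M\log^2(n)\log(M)/n$ to $M\log(n)/n$ for $\log n\le M\le n^{1/4}$, and we show that this is optimal.
\end{abstract}

\section{Introduction}

One way to assess deep neural networks (DNNs) is to ask what it costs them to imitate an established nonparametric method. If every candidate function of that method is close to a small network, then a well-fitted network inherits its statistical guarantees. The loss in this comparison is governed by the depth and the number of parameters of the network.

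Eckle and Schmidt-Hieber \cite{ESH} carried out this comparison for multivariate adaptive regression splines (MARS) \cite{Friedman} and for Faber-Schauder expansions. Consider MARS functions with $M$ terms and coefficients bounded by $C$, and write
\[
B:=\log(MC/\eps).
\]
Their main approximation result, Lemma 4.1 in \cite{ESH}, achieves sup-norm error $\eps$ in fixed dimension with depth $O(B)$, width $O(M)$ and $O(MB)$ non-zero parameters. They observe that the parameter count is inflated by a logarithmic factor, and suggest that order $M$ parameters should be necessary.

We are not aware of an improvement of this bound for $d\ge2$. For $d=1$, a MARS function is a free-knot linear spline and has an exact representation with $O(M)$ real parameters, also at fixed width \cite{DDFHP}. The connection with MARS was used in \cite{KKL} to estimate functions of low local dimensionality. Emulation results for piecewise polynomials such as those in \cite{MOPS} again spend order $\log(1/\eps)$ parameters per piece.

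In this article we characterize, up to constant factors, the pairs of depth $L$ and sparsity $s$ for which the approximation is possible. In the network class of \cite{ESH}, the condition
\begin{equation}\label{eq.law}
\min\Big\{1,\frac sM\Big\}\,L\log\frac{2s}{L}\ \gtrsim\ B
\end{equation}
is sufficient as soon as $L$ and $s/L$ exceed constants. It is necessary if $d\ge 2$ and $C/\eps\ge(4M)^{1+\delta}$ for a fixed $\delta>0$. There is no logarithmic gap, and $\eps$ may be exponentially small in $M$. Some special cases are listed below.
\begin{center}
\begin{tabular}{l|l|l}
 & depth & non-zero parameters\\ \hline
upper bound in \cite{ESH} & $O(B)$ & $MB$\\
optimal order at the same depth & $O(B)$ & $B+M/\log(2+M/B)$\\
optimal order over all depths & $O(B+\sqrt{MB})$ & $B+\sqrt{MB}$\\
optimal order for continuous rules, $\eps<1/(2M)$ & $O(B)$ & $B+M$
\end{tabular}
\end{center}
In particular, $o(M)$ parameters suffice whenever $B=o(M)$. The barrier $M$ suggested in \cite{ESH} does hold if the network has to depend continuously on the spline.

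Closest to our work in technique are the results based on bit extraction, which stores many digits in one parameter \cite{BMM,BHLM}. They give optimal rates for smoothness classes \cite{Yar18,LSYZ,Siegel}, recently with bounded weights and without logarithmic losses \cite{OB,Nagler}. They also show that $N$ separated points can be memorized with roughly $\sqrt N$ parameters \cite{VYS,YY}. These constructions locate the input in a cell or a list and retrieve the data stored for that location. MARS basis functions are not local: all $M$ of them may be non-zero at one point, and they can cut the cube into order $M^d$ polynomial pieces. Storing the pieces costs about $M^{d/2}$ parameters, while decoding all $M$ terms brings back the cost $MB$. We avoid both by evaluating the spline through a data structure for orthogonal range sums, modeled on \cite{Chazelle,GAA,JMS}. To reach \eqref{eq.law} at every precision, the network adds coefficients while they are still encoded and decodes only their sum.

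Sections \ref{sec.spl} and \ref{sec.dnn} introduce the function classes. The approximation results and the lower bounds are stated in Section \ref{sec.main}, and their statistical consequences in Section \ref{sec.risk}. The longer proofs are collected in Section \ref{sec.proofs}.

{\it Notation:} Logarithms are to base two, vectors are bold and inequalities between vectors hold in every component. We write $\|\cdot\|_\infty$ for the sup-norm over $[0,1]^d$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$. We always assume $M\ge1$, $C,F\ge1$ and $0<\eps\le1/4$, so that $B\ge2$.

\section{Spline type function classes}\label{sec.spl}

\subsection{MARS}
A MARS basis function is a product
\begin{equation}\label{eq.basis}
\bs x\mapsto\prod_{j\in\mathcal I}\big(\omega_j(x_j-t_j)\big)_+
\end{equation}
with index set $\mathcal I\subseteq\{1,\dots,d\}$, signs $\omega_j\in\{-1,1\}$ and knots $t_j\in[0,1]$.

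\begin{defi}[MARS class]
$\Fm(M,C)$ consists of all $f=\beta_0+\sum_{m=1}^M\beta_mh_m$ with $h_m$ of the form \eqref{eq.basis}, $\max_{0\le m\le M}|\beta_m|\le C$ and $\|f\|_\infty\le F$.
\end{defi}

The \emph{hat} with slope $\lambda$ on $[a,a']\subseteq[0,1]$ is the function
\[
\lambda(x_1-a)_+-2\lambda\big(x_1-\tfrac{a+a'}2\big)_++\lambda(x_1-a')_+.
\]
It uses three basis functions and has height $\lambda(a'-a)/2$.

\subsection{The Faber-Schauder class}
Let $\Psi_{j,k}$ be the univariate hat with slope $2^{j/2}$ on $[k2^{-j},(k+1)2^{-j}]$. The univariate Faber-Schauder system up to level $R\ge0$ consists of $1$, $x$ and the $\Psi_{j,k}$ with $0\le j\le R$ and $0\le k<2^j$. It has $I:=(1+2^{R+1})^d$ tensor products in $d$ variables.

\begin{defi}[Faber-Schauder class]
$\Fs(R,C)$ consists of all linear combinations $f$ of these $I$ products with coefficients in $[-C,C]$ and $\|f\|_\infty\le F$.
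\end{defi}

Expanding the hats as in \cite{ESH} and using $2^{d(R+2)/2}\le I$ gives
\begin{equation}\label{eq.embed}
\Fs(R,C)\subseteq\Fm(3^dI,IC).
\end{equation}

\section{Deep ReLU networks}\label{sec.dnn}

Let $\sigma(x)=\max\{x,0\}$ act componentwise and put $\sigma_{\bs v}(\bs y)=\sigma(\bs y-\bs v)$. A network with $L\geq 1$ hidden layers and widths $\bs p=(d,p_1,\dots,p_L,1)$ is a function
\begin{equation}\label{eq.net}
h(\bs x)=W_{L+1}\sigma_{\bs v_L}\cdots W_2\sigma_{\bs v_1}W_1\bs x,\qquad W_\ell\in\R^{p_\ell\times p_{\ell-1}},\quad \bs v_\ell\in\R^{p_\ell}.
\end{equation}
Its parameters are the entries of the $W_\ell$ and $\bs v_\ell$.

\begin{defi}[Network classes]
$\cF^*(L,\bs p,s)$ consists of the networks \eqref{eq.net} with at most $s$ non-zero parameters. $\cF(L,\bs p,s)$ is the subclass in which all parameters lie in $[-1,1]$ and $\|h\|_\infty\le F$.
\end{defi}

The second class is the one studied in \cite{ESH}. If $s<L$, some $W_\ell$ vanishes and $h$ is constant. We therefore assume $s\ge L$ and define
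\[
\tau(L,s):=L\log\frac{2s}L,\qquad \Gamma_M(L,s):=\min\Big\{1,\frac sM\Big\}\,\tau(L,s).
\]
We will use the elementary bounds
\begin{equation}\label{eq.tau}
\max\{L,\log(2s)\}\le\tau(L,s)\le2s,\qquad \tau(L',s)\le2L\log(1+s/L)\quad\text{for }L'\le L.
\end{equation}
The bound by $\log(2s)$ follows from concavity in $L\in[1,s]$. The last inequality, which only needs $s\ge L'$, follows from $2x\le(1+x)^2$ and the monotonicity of $L\mapsto L\log(1+s/L)$.

We say that a class $\cF$ \emph{$\eps$-approximates} a class $\mathcal G$ if for every $f\in\mathcal G$ there is an $h\in\cF$ with $\|f-h\|_\infty\le\eps$.

\section{Deep networks versus spline classes}\label{sec.main}

\subsection{Optimal improper learning by deep networks}

\begin{thm}\label{thm.up}
There is a constant $K=K(d)\ge1$ with the following property. If $L\ge K$, $s\ge4L$ and
\[
\Gamma_M(L,s)\ge K\log\frac{MC}\eps,
\]
then $\cF(L,\bs p,s)$ $\eps$-approximates $\Fm(M,C)$ for some $\bs p$ with $\max_\ell p_\ell\le K(M+s/L)$. The same statement holds for $\Fs(R,C)$ with $M$ replaced by $I$.
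\end{thm}

The networks are constructed explicitly. The theorem covers constant depth. For instance, if $C/\eps\le M^a$, then for every $L$ between a constant and $M^{1/3}$ it suffices to have $O(M/L)$ parameters, with constants depending on $a$ and $d$. For depth of order $B$ or more, the condition can be solved for $s$ as follows.

\begin{cor}\label{cor.size}
For $L\ge KB$, let
\[
s_*(L):=B+\sqrt{MB}+\frac{MB}{L\log(2+MB/L^2)}.
\]
There is a class $\cF(L',\bs p,s)$ that $\eps$-approximates $\Fm(M,C)$ and satisfies
\[
B\le L'\le L,\qquad \max_\ell p_\ell\lesssim M,\qquad s\lesssim s_*(L),\qquad s\,\tau(L',s)\lesssim(M+B)B.
\]
\end{cor}

\begin{proof}
Write $s_1=B+\sqrt{MB}$, $s_2=s_*(L)-s_1$ and $y=MB/L^2$. Take $L'=\min\{L,\lceil Ks_1\rceil\}$ and $s=4\lceil Ks_*(L)\rceil$, and let $\tau=\tau(L',s)$. Then $s\ge4L'$ and $\tau\ge L'\ge KB$. If $L'<L$, then $s\tau\ge K^2s_1^2\ge KMB$. If $L'=L$, then $s/L\ge\max\{4,\sqrt y\}$, so $\tau\ge\frac12L\log(2+y)$ and again $s\tau\ge KMB$. Hence Theorem \ref{thm.up} applies, and $s/L'\lesssim M$ bounds the width.

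If $s_2\le s_1$, then $s\tau\le2s^2\lesssim(M+B)B$. Otherwise $s\lesssim s_2\le Ly$, and \eqref{eq.tau} gives $\tau\lesssim L\log(2+y)$ and $s\tau\lesssim MB$.
\end{proof}

The choice $L=\lceil KB\rceil$ keeps the orders of depth and width in \cite{ESH} and gives $s_*(L)\asymp B+M/\log(2+M/B)$.

It is proposed in \cite{ESH} to initialize a network from a MARS fit. For this purpose one may want the network to vary continuously with the spline. Fix the index sets and signs of $h_1,\dots,h_M$. A \emph{continuous rule} fixes an architecture and at most $s$ parameter positions. It fills these positions with continuous functions of the coefficients and knots of $f\in\Fm(M,C)$, and sets all other parameters to zero.

\begin{lem}\label{lem.cont}
(i) If $s\ge KM$ in Theorem \ref{thm.up}, the networks approximating $\Fm(M,C)$ can be chosen by a continuous rule.

(ii) If $\eps<1/(2M)$ and continuous rules with error at most $\eps$ exist for all index sets and signs, then $s\ge\lfloor M/3\rfloor$.
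\end{lem}

\subsection{Lower bounds}

\begin{thm}\label{thm.low}
Let $d\ge2$ and let $\bs p$ be arbitrary.
\begin{itemize}
\item[(i)] If $\cF(L,\bs p,s)$ $\eps$-approximates $\Fm(M,C)$, then $\Gamma_M(L,s)\gtrsim\log\dfrac{C}{4M\eps}$.
\item[(ii)] If $\cF(L,\bs p,s)$ $\eps$-approximates $\Fs(R,C)$, then $\Gamma_I(L,s)\gtrsim\log\dfrac1{3I\eps}$.
\item[(iii)] If $\cF^*(L,\bs p,s)$ $\eps$-approximates $\Fm(M,C)$, then
\[
\tau(L,s)\gtrsim\log\frac1\eps\qquad\text{and}\qquad s\min\{s,L\log(2s)\}\gtrsim M\log\frac1{4M\eps}.
\]
\end{itemize}
\end{thm}

Suppose that, for a fixed $\delta>0$,
\begin{equation}\label{eq.range}
C/\eps\ge(4M)^{1+\delta}.
\end{equation}
Then $\log(C/(4M\eps))\ge\delta B/(2+2\delta)$, so part (i) is the converse of Theorem \ref{thm.up}. For fixed $C$ and $\eps\le(3I)^{-1-\delta}$, part (ii) is the converse for the Faber-Schauder class. When \eqref{eq.range} fails, the upper bound remains valid but we do not claim that it is sharp.

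\begin{cor}\label{cor.exact}
Let $d\ge2$, $L\ge KB$, and assume \eqref{eq.range}. The smallest $s$ for which some $\cF(L',\bs p,s)$ with $L'\le L$ $\eps$-approximates $\Fm(M,C)$ is of order $s_*(L)$, with constants depending only on $d$ and $\delta$.
\end{cor}

\begin{proof}
The upper bound is Corollary \ref{cor.size}. For the lower bound, Theorem \ref{thm.low} gives $\tau\gtrsim B$ and $s\tau\gtrsim MB$, where $\tau=\tau(L',s)$. Since $\tau\le2s$, we get $s\gtrsim B+\sqrt{MB}$. Moreover, either $s\ge MB/L$, or \eqref{eq.tau} yields $\tau\le2L\log(2+MB/L^2)$. In both cases $s$ is at least of the order of the last term of $s_*(L)$.
\end{proof}

Together with Lemma \ref{lem.cont}, this proves the table in the introduction. For fixed $C$ and $\eps\le(4M)^{-1-\delta}$, part (iii) shows that unbounded weights do not improve the overall minimum $B+\sqrt{MB}$. They also do not improve \eqref{eq.law} if $L\le s^{1-\delta}$ or $s\lesssim L$. In between, (iii) leaves the same gap between $\log s$ and $\log(s/L)$ as the VC bounds in \cite{BHLM}.

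{\bf Dependence on the dimension:} Our constant $K(d)$ grows faster than exponentially, whereas the constants in \cite{ESH} are polynomial in $d$. Some dependence is unavoidable, because for $d\ge2M$ the product $M\log(1/\eps)$ is needed for small $\eps$. To see this, let $k=\min\{M,\lfloor d/2\rfloor\}$ and restrict $k^{-1}\sum_{i\le k}x_{2i-1}x_{2i}$ to $x_{2i-1}=x_{2i}=y_i$, with the other coordinates fixed. This gives $|\bs y|_2^2/k$ on $[0,1]^k$. A network with $s$ parameters is affine on each of at most $2^s$ convex activation regions. If its error is at most $\eps$, every region has diameter at most $\sqrt{8k\eps}$, and hence volume at most $(16\pi e\eps)^{k/2}$. Therefore $s\ge\frac k2\log\frac1{137\eps}$.

\section{Risk comparison in nonparametric regression}\label{sec.risk}

We observe $n\ge4$ i.i.d.\ pairs $(\mathbf X_i,Y_i)$ with $\mathbf X_i\in[0,1]^d$ and $Y_i=f_0(\mathbf X_i)+\xi_i$. Here $\|f_0\|_\infty\le F$, and the $\xi_i$ are standard normal and independent of the design. The risk is $R(\widehat f,f_0)=\E[(\widehat f(\mathbf X)-f_0(\mathbf X))^2]$, where $\mathbf X$ is a new design point. For an estimator with values in $\cF$, the optimization error is
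\[
\Delta_n:=\E\Big[\frac1n\sum_{i=1}^n\big(Y_i-\widehat f(\mathbf X_i)\big)^2-\inf_{h\in\cF}\frac1n\sum_{i=1}^n\big(Y_i-h(\mathbf X_i)\big)^2\Big].
\]

\begin{thm}\label{thm.risk}
Let $B_n=\log(MCn)$ and $L\ge KB_n$, and let $\cF$ be the class from Corollary \ref{cor.size} for $\eps=1/n$. For every estimator $\widehat f$ with values in $\cF$ and every $0<\gamma\le1$,
\[
R(\widehat f,f_0)\le(1+\gamma)^2\Big(\inf_{f\in\Fm(M,C)}\E\big[(f(\mathbf X)-f_0(\mathbf X))^2\big]+\Delta_n\Big)+O\Big(\frac{F^2(M+B_n)B_n}{n\gamma}\Big).
\]
\end{thm}

By \eqref{eq.embed}, there is a corresponding inequality for $\Fs(R,C)$ with $I$ in place of $M$. For fixed $C$, $F$ and $\gamma$, the remainder in Theorem 5.1 of \cite{ESH} is of order $M\log^2(Mn)\log(M+1)/n$. The new remainder is never of larger order, and it is $O(M\log n/n)$ for $\log n\le M\le n$. This already holds at the depth $O(\log(Mn))$ used in \cite{ESH}.

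\begin{thm}\label{thm.minimax}
For the uniform design, all sufficiently large $n$ and $3\le M\le n^{1/4}$,
\[
\inf_{\widehat f}\sup_{f_0\in\Fm(M,1)}R(\widehat f,f_0)\gtrsim\frac{M\log n}n,
\]
where the infimum is over all estimators.
\end{thm}

An empirical risk minimizer has $\Delta_n=0$. For $\log n\le M\le n^{1/4}$, no choice of network class can therefore improve the order of the remainder in $M$ and $n$. We do not know whether the term $\log^2n/n$ is needed for smaller $M$. Neither theorem says how small $\Delta_n$ is for gradient methods.

\section{Proofs}\label{sec.proofs}

\subsection{Building blocks}

Fix integers $D\ge1$ and $w\ge2$. They will be of the order of the depth and of the average number of parameters per layer. Put
\[
S=Dw,\qquad T=D\log w,\qquad b=\lceil M/S\rceil,
\]
and assume throughout the construction that
\begin{equation}\label{eq.ass}
\min\{1,S/M\}\,T\ge B.
\end{equation}
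We will store $b$ numbers in one parameter. Assumption \eqref{eq.ass} implies
\begin{equation}\label{eq.budget}
M/b\le S,\qquad bB\le2T,\qquad b\le2D,\qquad M\le S^2.
\end{equation}
The second inequality follows from $b\le2\max\{1,M/S\}$. For the third, $b\ge2$ forces $w\le S<M$, so that $B\ge\log w$ and $b\le2T/B\le2D$. The last one follows from $M\le ST\le S^2$.

A \emph{module} is a ReLU network with arbitrary real parameters, possibly several outputs and an output shift. If $A_\ell\ge1$ bounds the absolute values of the parameters of its $\ell$-th affine map, we call $\sum_\ell\log A_\ell$ its \emph{gain}. A map is \emph{admissible} on a set if it is computed exactly on this set by a module with
\[
\text{depth }O(D),\qquad O(S)\text{ non-zero parameters},\qquad\text{width }O(M+w),\qquad\text{gain }O(T).
\]
The identity $y=\sigma(y)-\sigma(-y)$ lets us chain modules so that their costs add, up to an absolute factor. It also lets us carry a value along at cost $O(1)$ per layer. Admissibility is thus preserved by a bounded number of compositions, and by running a bounded number of modules with $O(1)$ outputs in parallel. Longer vectors will be accounted for separately.

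Let $\saw t$ be the distance from $t$ to the nearest integer. The first lemma is a base-$w$ form of the constructions in \cite{Telgarsky,Yar17}; see also \cite{LSYZ}.

\begin{lem}\label{lem.saw}
Let $A\ge2$.

(i) On $[-A,A]$, the map $\saw\cdot$ is computed by $O(1+\log A/\log w)$ layers, each with $O(w)$ parameters of size $O(w)$.

(ii) If $\log A\lesssim T$, the product of at most $d+1$ numbers in $[-A,A]$ is approximated up to error $1/A$ by an admissible map.
\end{lem}

\begin{proof}
(i) On $[-1,1]$, the function $y\mapsto\saw{wy}$ has $4w$ linear pieces with slopes $\pm w$, so one hidden layer with $O(w)$ parameters computes it. Since $\saw{w\saw y}=\saw{wy}$, applying it $k=\lceil\log A/\log w\rceil$ times to $t/w^k$ gives $\saw t$.

(ii) Between consecutive integers, $g(t)=\saw t(1-\saw t)$ is quadratic with leading coefficient $-1$. Hence $g_1(t)=g(t)-w^{-2}g(wt)$ is linear between consecutive multiples of $1/w$. It has slopes in $[-1,1]$ and satisfies $g_1(t)=g_1(\saw t)$. For $t\in[0,1]$,
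\[
t^2=t-\sum_{j=0}^{k-1}w^{-2j}g_1(\saw{w^jt})-w^{-2k}g(w^kt).
\]
Dropping the last term, we obtain the square up to error $w^{-2k}$ from $O(k)$ layers as in (i). Now use $xy=A^2\big(|\frac{x+y}{2A}|^2-|\frac{x-y}{2A}|^2\big)$. With $k$ a sufficiently large multiple of $D$, two numbers of size $A^{O(1)}$ can be multiplied up to any prescribed error $A^{-O(1)}$. Iterating at most $d$ times proves the claim.
\end{proof}

{\bf Tables.} Let $\eta=1/(2d+1)$. A real number is \emph{regular} if its fractional part is at most $1-\eta$, and a vector is regular if all its components are. Put $\theta(t)=\sigma(1+t/\eta)-\sigma(t/\eta)$. Then $\theta(t-a)=\one(a\le t)$ for regular $t$ and integer $a$. For integers $a_1\le\dots\le a_{J-1}$, the \emph{table}
\[
t\mapsto z_0+\sum_{j=1}^{J-1}(z_j-z_{j-1})\,\theta(t-a_j)
\]
maps a regular $t$ to $z_i$, where $i=\#\{j:a_j\le t\}$. It has one hidden layer and $O(J)$ parameters. For $a_j=j$, it computes $i\mapsto z_i$.

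{\bf Codes.} For an integer $Q\ge4$ and integer digits $a_j\in[0,Q/4]$, define the \emph{code}
\[
z=[a_0,\dots,a_{k-1}]_Q:=\sum_{j=0}^{k-1}a_jQ^{-j-1}.
\]
All codes lie in $[0,1/2]$. Therefore
\begin{equation}\label{eq.shift}
\saw{Qz}=[a_1,\dots,a_{k-1}]_Q,\qquad a_0=Qz-\saw{Qz}.
\end{equation}
The next lemma combines tables and codes in the manner of \cite{BHLM,VYS}.

\begin{lem}\label{lem.code}
Let $k\ge1$ and $Q\ge4$ be integers with $k\lesssim D$ and $k\log Q\lesssim T$. The following maps are admissible.
\begin{itemize}
\item[(i)] The maps $(z,j)\mapsto a_j$ and $(z,t)\mapsto\#\{j:a_j\le t\}$, on all codes $z=[a_0,\dots,a_{k-1}]_Q$, integers $0\le j<k$ and regular $t$.
\item[(ii)] The map $t\mapsto\#\{m:a_m\le t\}$ on regular $t<A+1$, for any given list of $O(M)$ numbers $a_m\in\{0,\dots,A\}$ with $\log A\lesssim B$. In particular, division with remainder of an integer $0\le u\lesssim M$ by a given positive integer is admissible.
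\item[(iii)] The map $i\mapsto a_i$, for any given integers $a_0,\dots,a_{J-1}\in[0,Q/4]$ with $J\lesssim\min\{M,kS\}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Apply \eqref{eq.shift} $k$ times and let $a$ denote the current digit. For the first map, add $\sigma(a-Q|j|)$ to a running sum and then decrease $j$ by one. For the second, add $\theta(t-a)$. By Lemma \ref{lem.saw}, a round takes $O(1+\log Q/\log w)$ layers with $O(w)$ parameters each, and has gain $O(\log w+\log Q)$. In total the depth is $O(D)$ and the gain is $O(T)$.

(ii) Sort the list, pad it with copies of $A+1$, and cut it into groups of $b$ consecutive entries, numbered from zero. There are $O(M/b)=O(S)$ groups. Use the last entries of all groups but the final one as thresholds in two tables. These return the number $i$ of thresholds not exceeding $t$, and the code of group $i$ in base $4(A+1)$. All entries of earlier groups are at most $t$, and all entries of later groups exceed $t$. The answer is thus $bi$ plus the count within group $i$, which (i) provides by \eqref{eq.budget}. For division, take as the list the positive multiples of the divisor in the range of $u$.

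(iii) Write $i=i_1k+i_0$ using (ii). A table of length $\lceil J/k\rceil\lesssim S$ returns the code of the $i_1$-th group of $k$ entries, padded with zeros if necessary. Part (i) extracts its digit $i_0$.
\end{proof}

\subsection{Sums over orthants}

The first part of the next lemma reads a whole row of an array of small integers. Reading a row of $B$-bit coefficients in the same way would be too expensive for large $B$. The second part avoids this by using that codes are linear in their digits.

\begin{lem}\label{lem.block}
Let $2\le U\lesssim M^{1/4}$ and $JU\lesssim M$. Consider arrays indexed by $0\le i<J$ and $0\le\nu<U$.
\begin{itemize}
\item[(i)] For given $e_{i\nu}\in\{0,\dots,U\}$, the map $i\mapsto(e_{i\nu})_{\nu<U}$ is admissible. The depth of the module does not depend on the entries.
\item[(ii)] Let $c_{i\nu}\ge0$ be given integers whose sum is at most a positive integer $A$ with $\log A\lesssim B$. Then
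\[
(i_1,i_0,\bs\chi)\mapsto\sum_{\nu<U}\chi_\nu\,c_{i_1b+i_0,\nu}
\]
is admissible on $\bs\chi\in\{0,1\}^U$ and integers $i_1\ge0$, $0\le i_0<b$ with $i_1b+i_0<J$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We first produce codes in base $4U$, each of length at most $\min\{b,U\}$, that together list row $i$.

If $b<U$, cut the rows into $\lceil U/b\rceil$ pieces of length at most $b$, and use one table of length $J$ for each position of a piece. This takes $O(JU/b)=O(M/b)$ parameters.

If $b\ge U$, represent row $i$ by the integer $(4U)^U[e_{i0},\dots,e_{i,U-1}]_{4U}$. Retrieve it by Lemma \ref{lem.code}(iii) with $k=\lfloor b/U\rfloor$ and $Q=4(4U)^U$. This is allowed since $k\le2D$, $k\log Q\lesssim bB\le2T$ and $J\lesssim M/U\le2kS$. Multiplication by $(4U)^{-U}$ gives the code of the row.

Now unpack the codes in parallel by \eqref{eq.shift}. This time, compute $\saw{4Uz}$ in a single layer with $O(U)$ parameters of size $O(U)$. There are $U$ digits altogether and at most $\min\{b,U\}$ rounds, and in each round at most $U$ finished digits are carried along. Unpacking therefore takes $O(U^2)=O(\sqrt M)$ parameters, depth $O(b)$ and gain $O(b\log(4U))$. By \eqref{eq.budget} it is admissible.

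(ii) Let $Q=4A$ and extend the array by rows of zeros. For each column $\nu$, a table of length $\lceil J/b\rceil$ maps $i_1$ to
\[
z_\nu=[c_{i_1b,\nu},\,c_{i_1b+1,\nu},\dots,c_{i_1b+b-1,\nu}]_Q.
\]
These tables have $O(M/b+U)=O(S)$ parameters in total. One more layer computes
\[
\sum_\nu\sigma(z_\nu+\chi_\nu-1)=\sum_\nu\chi_\nu z_\nu=\Big[\sum_\nu\chi_\nu c_{i_1b,\nu},\ \dots,\ \sum_\nu\chi_\nu c_{i_1b+b-1,\nu}\Big]_Q.
\]
The right hand side is a code, because its digits are at most $A=Q/4$. The vector $\bs\chi$ has passed through only $O(1)$ layers. Lemma \ref{lem.code}(i) with $k=b$ extracts digit $i_0$.
\end{proof}

The following lemma is the core of the construction. Its proof uses a range tree of large degree with sampled prefix sums, as in \cite{Chazelle,GAA,JMS}.

\begin{lem}\label{lem.orthant}
Let $A$ be a positive integer with $\log A\lesssim B$. For $0\le m<M$, let $\bs a_m\in\{0,\dots,A\}^d$, and let $c_m\ge0$ be integers with $\sum_mc_m\le A$. Then
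\[
G(\bs y)=\sum_{m}c_m\one(\bs a_m\le\bs y)
\]
is admissible on the regular points of $[0,A+1)^d$.
\end{lem}

\begin{proof}
{\it Step 1: ranks.} By Lemma \ref{lem.code}(ii), we can compute $u_j=\#\{m:a_{mj}\le y_j\}$ for $j=1,\dots,d$. Put $\pi_{mj}=\#\{m':a_{m'j}<a_{mj}\}$. Then $a_{mj}\le y_j$ holds if and only if $\pi_{mj}<u_j$. Thus $G(\bs y)=\sum_mc_m\one(\bs\pi_m<\bs u)$ with $\bs\pi_m,\bs u\in\{0,\dots,M\}^d$.

{\it Step 2: reduction to short labels.} Let $q=\lfloor M^{1/(4d)}\rfloor+1$ and $U=q^d\le2^dM^{1/4}$. Every number in $\{0,\dots,M\}$ can be written with $4d$ digits in base $q$. We have $\pi<u$ if and only if there is a position at which $\pi$ has the smaller digit and above which all digits agree. This position is unique. For $\bs\ell\in\{0,\dots,4d-1\}^d$, define the key and the label of $\bs u$ by
\[
\kappa(\bs u)=\sum_{j=1}^d(M+1)^{j-1}\big\lfloor u_j/q^{\ell_j+1}\big\rfloor,\qquad
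\bs e(\bs u)=\big(\lfloor u_j/q^{\ell_j}\rfloor\bmod q\big)_{j=1,\dots,d}.
\]
Both are admissible by Lemma \ref{lem.code}(ii). With $\kappa_m=\kappa(\bs\pi_m)$ and $\bs e_m=\bs e(\bs\pi_m)$,
\[
G=\sum_{\bs\ell}G_{\bs\ell},\qquad G_{\bs\ell}=\sum_mc_m\,\one\big(\kappa_m=\kappa(\bs u)\big)\,\one\big(\bs e_m<\bs e(\bs u)\big).
\]
There are $(4d)^d=O(1)$ summands, so we may fix $\bs\ell$. Renumber the terms so that $\kappa_0\le\dots\le\kappa_{M-1}$, and set
\[
P(r,\bs e)=\sum_{m<r}c_m\one(\bs e_m<\bs e),\qquad 0\le r\le M,\quad\bs e\in\{0,\dots,q-1\}^d.
\]
Then $G_{\bs\ell}=P(r^+,\bs e(\bs u))-P(r^-,\bs e(\bs u))$, where
\[
r^+=\#\{m:\kappa_m\le\kappa(\bs u)\},\qquad r^-=\#\{m:\kappa_m\le\kappa(\bs u)-1\}.
\]
The keys are smaller than $(M+1)^d$, so Lemma \ref{lem.code}(ii) provides $r^\pm$. It remains to show that $P$ is admissible.

{\it Step 3: sampled prefix sums.} Let $J=\lfloor M/U\rfloor+1$, so that $M<JU\lesssim M$. Set $c_m=0$ and $\bs e_m=\bs0$ for $M\le m<JU$. By two divisions with remainder, write $r=iU+r_0$ and $i=i_1b+i_0$. Then
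\[
P(r,\bs e)=P(iU,\bs e)+\sum_{\nu<U}\chi_\nu\,c_{iU+\nu},\qquad \chi_\nu=\one(\nu<r_0)\,\one(\bs e_{iU+\nu}<\bs e).
\]
The first term is entry number $iU+\sum_je_jq^{j-1}$ in a fixed list of $JU$ integers in $[0,A]$. It is admissible by Lemma \ref{lem.code}(iii) with $k=b$ and $Q=4A$.

For the second term, run $d$ modules from Lemma \ref{lem.block}(i) in parallel, one for each coordinate of the labels, and carry $i_1,i_0,r_0,\bs e$ along. The modules have equal depth, so they deliver all labels $\bs e_{iU+\nu}$, $\nu<U$, in the same layer. With $O(1)$ further layers and $O(U)$ parameters we obtain
\[
\chi_\nu=\sigma\Big(1-\sigma(\nu+1-r_0)-\sum_{j=1}^d\sigma\big((\bs e_{iU+\nu})_j+1-e_j\big)\Big).
\]
Lemma \ref{lem.block}(ii) then gives the sum.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm.up}]
By \eqref{eq.embed} and $\Gamma_{3^dI}\ge3^{-d}\Gamma_I$, the statement for the Faber-Schauder class follows from the one for MARS after enlarging $K$. Let $f\in\Fm(M,C)$. In Steps 1--3, $D$ and $w$ are arbitrary subject to \eqref{eq.ass}.

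{\it Step 1: regular inputs.} Let $N=\lceil K_0MC/\eps\rceil$ for a large constant $K_0=K_0(d)$. Round all coefficients and knots towards zero to multiples of $1/N$. The resulting function $\widetilde f$ satisfies $\|f-\widetilde f\|_\infty\lesssim MC/N$. Defined by the same formula on $[0,2]^d$, it has Lipschitz constant $O(MC)$. Insert
\[
(y-a)_+=(y-a)\one(a\le y),\qquad(a-y)_+=(a-y)\big(1-\one(a\le y)\big)
\]
and multiply out. For $\bs y\in[0,N+1)^d$, this gives
\[
N^{d+1}\widetilde f(\bs y/N)=\sum_{\bs\alpha\in\{0,1\}^d}\bs y^{\bs\alpha}H_{\bs\alpha}(\bs y).
\]
Here each $H_{\bs\alpha}$ is a linear combination of $O(M)$ indicators $\one(\bs a\le\bs y)$ with $\bs a\in\{0,\dots,N\}^d$; coordinates without a constraint get $a_j=0$. The coefficients are integers of absolute value at most $CN^{d+1}$. So $H_{\bs\alpha}$ is a signed sum of $O(1)$ functions as in Lemma \ref{lem.orthant}, with $A=\lceil MCN^{d+1}\rceil$.

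Only $2^d$ products remain, independently of $M$. (Monomials are shared between polynomials in a similar way in \cite{PV}.) By Lemma \ref{lem.saw}(ii), there is an admissible module $\phi$ with $|\phi(\bs y)-\widetilde f(\bs y/N)|\le1/N$ at all regular $\bs y\in[0,N+1)^d$.

{\it Step 2: all inputs.} We take a median as in \cite{LSYZ}; for versions with $O(d)$ copies see \cite{Siegel,Nagler}. For $\bs x\in[0,1]^d$, consider the points
\[
\bs y_k=N\bs x+k\eta(1,\dots,1)\in[0,N+1)^d,\qquad k=0,\dots,2d.
\]
Each coordinate fails to be regular for at most one $k$. Hence at least $d+1$ of these $2d+1$ points are regular, and they satisfy $|\phi(\bs y_k)-f(\bs x)|\lesssim MC/N$. If $K_0$ is large enough, the median of the $\phi(\bs y_k)$ is within $\eps$ of $f(\bs x)$. The median is a fixed composition of maxima and minima, and thus a module of size $O(1)$. Finally, clip the result at $\pm\min\{F,(M+1)C\}$. This does not increase the error and gives an admissible $h$ with $\|h-f\|_\infty\le\eps$ and $\|h\|_\infty\le F$.

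{\it Step 3: parameters in $[-1,1]$.} We trade the size of the weights for depth by homogeneity, cf.\ \cite{OB}. Turn the output of the module into a last hidden layer $(\sigma(h),\sigma(-h))$. For an integer $K_1=K_1(d)$, the depth is now at most $K_1D$, there are at most $K_1S$ parameters, and the gain is at most $K_1T$. Replace $W_\ell$ by $W_\ell/A_\ell$ and $\bs v_\ell$ by $\bs v_\ell/(A_1\cdots A_\ell)$. All parameters then lie in $[-1,1]$, and the last hidden layer has been divided by $A_*=\prod_\ell A_\ell\le w^{K_1D}$.

Two layers with $4w$ unit weights multiply both of its units by $w$, by making $w$ copies and adding them. Do this $K_1D$ times and use the output weights $\pm A_*w^{-K_1D}$. This represents $h$ in the form \eqref{eq.net} with depth at most $K_2D$, width $O(M+w)$ and at most $K_2S$ non-zero parameters, all in $[-1,1]$. The constant $K_2$ depends only on $d$.

{\it Step 4: choice of $D$ and $w$.} Given $L\ge K_2$ and $s\ge4L$, let $D=\lfloor L/K_2\rfloor$ and $w=\lfloor s/(2L)\rfloor\ge2$. Then $D\ge L/(2K_2)$, $w\ge s/(4L)$ and $2s/L\le4(w+1)\le w^4$. Consequently $S\ge s/(8K_2)$ and $T\ge\tau(L,s)/(8K_2)$, so \eqref{eq.ass} holds if $K\ge64K_2^2$. Insert identity layers with two units before the output to reach depth $L$. The number of parameters is then at most $K_2S+2L\le s$. For $K$ large enough, we can pad all hidden layers with zero units to the width $\lfloor K(M+s/L)\rfloor$, which does not depend on $f$.
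\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.cont}]
(i) Let $N=\lceil2MC/\eps\rceil$. For a basis function $h_m$ as in \eqref{eq.basis}, put
\[
P_m(\bs x)=\prod_{j\in\mathcal I}\omega_j(x_j-t_j),\qquad
\chi_m(\bs x)=\sigma\Big(1-N\sum_{j\in\mathcal I}\sigma\big(\omega_j(t_j-x_j)\big)\Big).
\]
If no factor of $P_m$ is negative, then $P_m\chi_m=h_m$. Otherwise $h_m=0$, and either $\chi_m=0$ or some factor has absolute value below $1/N$. So $\|P_m\chi_m-h_m\|_\infty\le1/N$, and $f$ is within $\eps/2$ of
\[
\beta_0+\sum_m\beta_mP_m\chi_m=\sum_{\bs\alpha\in\{0,1\}^d}\bs x^{\bs\alpha}H_{\bs\alpha},
\]
where each $H_{\bs\alpha}$ is an affine function of $\chi_1,\dots,\chi_M$. It is a module with two hidden layers and $O(M)$ parameters. These are polynomials in the coefficients and knots and are bounded by $N$. With $D$ and $w$ as in Step 4, $s\ge KM$ gives $S\ge M$, so $H_{\bs\alpha}$ is admissible. Apply Lemma \ref{lem.saw}(ii), clip, and rescale as in Step 3 with bounds $A_\ell$ that do not depend on $f$. After enlarging $K_2$ and $K$ if necessary, this is the required rule.

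(ii) Let $m=\lfloor M/3\rfloor\ge1$. For $\bs c\in\R^m$, let $f_{\bs c}$ be the sum of the hats on $[(i-1)/m,i/m]$ with heights $c_i$, $i=1,\dots,m$. If $|\bs c|_\infty\le1/(4m)$, then $f_{\bs c}\in\Fm(M,1)$. We argue as in \cite{DHM}. If $s<m$, the Borsuk-Ulam theorem gives a $\bs c$ with $|\bs c|_\infty=1/(4m)$ for which $f_{\bs c}$ and $f_{-\bs c}$ receive the same network. Then $\eps\ge1/(4m)>1/(2M)$, a contradiction.
\end{proof}

\subsection{Proofs of the lower bounds}

Let $\cN(\zeta,\cF)$ be the smallest number of sup-norm balls of radius $\zeta$ that cover $\cF$. The next lemma consists of the usual piece count \cite{Telgarsky,Yar17} and the usual covering argument \cite{SH,OB}, expressed through the average number of parameters per layer.

\begin{lem}\label{lem.cap}
Let $\tau=\tau(L,s)$.
\begin{itemize}
\item[(i)] On a line segment, every $h\in\cF^*(L,\bs p,s)$ has at most $4^\tau$ linear pieces.
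\item[(ii)] Every $h\in\cF(L,\bs p,s)$ is $4^\tau$-Lipschitz for the maximum norm.
\item[(iii)] For $0<\zeta\le1$, we have $\log\cN(\zeta,\cF(L,\bs p,s))\lesssim s\big(\tau+\log(1/\zeta)\big)$.
\end{itemize}
\end{lem}

\begin{proof}
Units whose incoming weights and shift all vanish can be deleted, so we may assume that all hidden widths are at most $s$. There are then at most
\begin{equation}\label{eq.supp}
\big(1+(L+1)(s+d+1)^2\big)^s=2^{O(s\log(2s))}
\end{equation}
possible supports of the parameter vector. Fix one, with $s_\ell$ positions in the $\ell$-th affine map, and put $\Pi_\ell=\prod_{k\le\ell}(1+s_k)$. By the AM-GM inequality,
\[
\Pi_{L+1}\le\Big(1+\frac s{L+1}\Big)^{L+1}\le\Big(\frac{2s}L\Big)^{2L}=4^\tau.
\]
Layer $\ell$ has at most $s_\ell$ non-constant units, and each adds at most one kink to each existing piece. This proves (i). With bounded parameters, layer $\ell$ is $s_\ell$-Lipschitz, which proves (ii).

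For (iii), induction shows that the outputs of layer $\ell$ are bounded by $\Pi_\ell$ on $[0,1]^d$. A second induction shows that they change by at most $\ell\rho\Pi_\ell$ if each parameter in the support moves by at most $\rho$ within $[-1,1]$. A grid of mesh $\rho=\zeta4^{-\tau}/(L+1)$ therefore yields a cover for this support. Combine this with \eqref{eq.supp} and $\log(L+1)\le\log(2s)\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.low}]
Write $\tau=\tau(L,s)\ge1$. Both spline classes contain $x_1x_2$, which equals $t^2$ on the diagonal. On an interval of length $\ell$, an affine function misses $t^2$ by at least $\ell^2/8$. Lemma \ref{lem.cap}(i) thus gives $\eps\ge16^{-\tau}/8$. In all three parts we therefore have
\begin{equation}\label{eq.prec}
\log(1/\eps)\le7\tau.
\end{equation}
In parts (i) and (ii), suppose that the spline class contains $Z$ functions at mutual distance at least $3\eps$. Their approximants are at mutual distance at least $\eps$. By Lemma \ref{lem.cap}(iii) with $\zeta=\eps/3$ and by \eqref{eq.prec},
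\begin{equation}\label{eq.pack}
\log Z\lesssim s\tau.
\end{equation}

(i) The MARS function $C(1/C-x_1)_+$ falls from one to zero over a distance $1/C$. Lemma \ref{lem.cap}(ii) gives $C/2\le4^\tau$, and hence $\log(C/\eps)\le10\tau$. This settles the cases $s\ge M$ and $M<3$.

Otherwise, divide $[0,1]$ into $m=\lfloor M/3\rfloor$ equal intervals. Each contains $k=\lfloor C/(12m\eps)\rfloor$ non-overlapping slots of length $12\eps/C$. In each interval, place a hat with slope $C/2$ on at most one slot. These hats have height $3\eps\le F$, so we obtain $(k+1)^m$ functions in $\Fm(M,C)$ at mutual distance $3\eps$. Since $k+1\ge C/(4M\eps)$, \eqref{eq.pack} gives $s\tau\gtrsim M\log(C/(4M\eps))$.

(ii) There are $2^{Rd}\ge3^{-d}I$ products of $d$ hats of level $R$. They have non-overlapping supports and height $2^{-d(R+2)/2}\ge1/I$. Rescale each of them to an arbitrary height in $\{0,3\eps,6\eps,\dots\}\cap[0,1/I]$ and add them. By \eqref{eq.pack}, $s\tau\gtrsim I\log(1/(3I\eps))$. Together with \eqref{eq.prec}, this is the claim.

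(iii) The first claim is \eqref{eq.prec}. Since $\tau\le2\min\{s,L\log(2s)\}$, it implies the second for $M<3$. Otherwise let $m=\lfloor M/3\rfloor$ and $k=\lfloor1/(12m\eps)\rfloor$. Then $k+1\ge1/(4M\eps)$, so we may assume $k\ge1$. In that case $\log(mk)\le7\tau$.

Consider the $(k+1)^m$ functions $f_{\bs c}$ from the proof of Lemma \ref{lem.cont}(ii) with $c_i\in\{0,3\eps,\dots,3k\eps\}$, and let $\bs x_i$ be a point at the peak of the $i$-th hat. If $h$ approximates $f_{\bs c}$, then $\bs c$ is determined by the signs of
\begin{equation}\label{eq.signs}
h(\bs x_i)-3\eps(j-1/2),\qquad 1\le i\le m,\quad1\le j\le k.
\end{equation}
We count these sign vectors in two ways, following \cite{GJ} and \cite{BMM}. By Warren's theorem in the form of Corollary 2.1 in \cite{GJ}, $P\ge s$ polynomials of degree at most $g$ in $s$ real variables take at most $(8egP/s)^s$ sign vectors in $\{-1,0,1\}^P$. In particular, the number is at most $(22gP)^s$ for every $P\ge1$.

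Fix one of the supports counted in \eqref{eq.supp}. At most $s$ units are not identically zero. Given an input and the set of active units, all pre-activations and the output are polynomials of degree at most $L+1$ in the parameters. Running over all $2^s$ such sets, we see that the signs of at most $m2^s(s+k)$ polynomials determine the signs of \eqref{eq.signs}. Since $\tau\le2s$, it follows that $m\log(k+1)\lesssim s^2$. In particular, $\log m\lesssim\log(2s)$.

Alternatively, proceed layer by layer. Once the active units of the earlier layers are fixed at all $\bs x_i$, the pre-activations of the next layer are at most $ms$ fixed polynomials. Each support therefore gives at most $(22(L+1)ms)^{sL}(22(L+1)mk)^s$ sign vectors. Hence also $m\log(k+1)\lesssim sL\log(2s)$.
\end{proof}

\subsection{Proofs of the risk bounds}

We use the following oracle inequality.

\begin{lem}[Lemma 4 in \cite{SH}]\label{lem.oracle}
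In the model of Section \ref{sec.risk}, suppose that $f_0$ and all functions in $\cF$ are bounded by $F\ge1$ in absolute value. Let $\zeta,\gamma\in(0,1]$ and $\cN(\zeta,\cF)\ge3$. There is an absolute constant $c$ such that every estimator with values in $\cF$ satisfies
\[
R(\widehat f,f_0)\le(1+\gamma)^2\Big[\inf_{h\in\cF}\E\big[(h(\mathbf X)-f_0(\mathbf X))^2\big]+\Delta_n+cF^2\frac{\log\cN(\zeta,\cF)}{n\gamma}+c\zeta F\Big].
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm.risk}]
The class $\cF=\cF(L',\bs p,s)$ contains all constants in $[-1,1]$, so $\cN(1/n,\cF)\ge3$. Since $\tau(L',s)\ge L'\ge\log n$, Lemma \ref{lem.cap}(iii) and Corollary \ref{cor.size} give
\[
\log\cN(1/n,\cF)\lesssim s\,\tau(L',s)\lesssim(M+B_n)B_n.
\]
For every $f\in\Fm(M,C)$ there is an $h\in\cF$ with $\|h-f\|_\infty\le1/n$, and then $(h-f_0)^2\le(f-f_0)^2+4F/n$. Apply Lemma \ref{lem.oracle} with $\zeta=1/n$.
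\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.minimax}]
Let $m=\lfloor M/3\rfloor$ and $\rho=(a\log n/n)^{1/3}$ for a small absolute constant $a>0$. Divide $[0,1]$ into $m$ equal intervals. For large $n$, each contains $k=\lfloor1/(m\rho)\rfloor\ge n^{1/13}\ge16$ non-overlapping slots of length $\rho$. A word in $\{1,\dots,k\}^m$ selects one slot in each interval. Placing hats with slope $1/2$ on these slots gives a function in $\Fm(M,1)$. Each hat has squared $L^2$-norm $\rho^3/48$.

A Hamming ball of radius $m/2$ contains at most $2^mk^{m/2}$ words. Greedy selection thus gives at least $k^{m/4}\ge n^{m/52}$ words at mutual distance at least $m/2$. The squared $L^2$-distances between the corresponding functions lie in $[m\rho^3/48,m\rho^3/24]$. The Kullback-Leibler divergences between the laws of the samples are therefore at most $nm\rho^3/48=am\log n/48$. For small $a$ and large $n$, Fano's inequality shows that every test between these functions has maximal error probability at least $1/2$. Hence the minimax risk is at least of order $m\rho^3\asymp M\log n/n$.
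\end{proof}

\end{document}
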